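# Scaled Relative Graphs: Eigenvalues and Calculus via a Quadratic Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu, Hannah, and Yin showed that the scaled relative graph (SRG) of a real $n\times n$ matrix contains its eigenvalues when $n\ne2$, and that operations on operator classes correspond to operations on their SRGs. The known proofs of the first result go through a homotopy argument or a convexity theorem for quadratic forms. In this paper, we prove it by solving one quadratic equation in one complex unknown, which also produces a vector realizing the eigenvalue. We then derive the SRG calculus in full generality, obtaining the sum rule and all four cases of the composition rule from one inequality.

## 1 Introduction

Eigenvalues summarize a matrix with a few points of the complex plane. The scaled relative graph, introduced by Ryu, Hannah, and Yin [7], summarizes a nonlinear operator with a region of the plane, and thereby turns convergence questions about fixed-point iterations into questions about disks.

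Two kinds of results support this viewpoint. First, the SRG extends the spectrum: it contains the eigenvalues of any real matrix of size $n\neq2$ [7, Theorem 1]. Second, it has a calculus: it detects membership in the usual operator classes and respects intersection, scaling, inversion, addition, and composition [7, Theorems 2–7].

Our main result is a simpler proof of the eigenvalue theorem. Since [7] does not designate a single main theorem, we also prove Theorems 2–7 under their original hypotheses. Nothing from [7] is assumed beyond its definitions.

### 1.1 Proving membership with a quadratic equation

Let $A$ be a real matrix. To place $\lambda\in\mathbb C$ in the SRG of $A$, one must find a nonzero *real* vector $x$ with
$$
\|Ax\|=|\lambda|\,\|x\|,\qquad \langle Ax,x\rangle=(\operatorname{Re}\lambda)\|x\|^2 .
$$
A nonreal eigenvalue has no real eigenvector, so there is no obvious candidate for $x$. We find one in two steps.

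1. Combine the two real equations into the complex equation $(Ax-\lambda x)^T(Ax-\lambda x)=0$, in which nothing is conjugated.
2. Move $x$ parallel to the invariant plane of $\lambda$. Then $Ax-\lambda x$ moves along a complex line, and the equation becomes an ordinary quadratic.

### 1.2 Prior work and contribution

The proof of the eigenvalue theorem in [7] puts $A$ in real Schur form and computes the image of a loop on the unit sphere. It then derives a contradiction from a winding number and the simple connectivity of the sphere. Huang, Ryu, and Yin [2] use a similar argument for block-diagonal and normal matrices.

Pates [6] obtains the inclusion within a broader theory. He converts the SRG of a complex operator into a numerical range, applies the Toeplitz–Hausdorff theorem, and passes to real spaces through Brickman's convexity theorem [1]. One can also apply Brickman's theorem directly to the forms $\langle Ax,x\rangle$ and $\|Ax\|^2$. In either case, the work of finding the real vector is done inside that theorem, for which see also [5]. The proof given here needs no normal form, topology, or convexity. We are not aware of an earlier proof along these lines.

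The calculus is due to [7]. The sum and composition rules have since been extended to restricted input spaces by Krebbekx, Tóth, and Das [3] and to rotated SRGs by Yang, Chen, and Qiu [8]. In [7], the two rules have separate proofs. The sum rule uses the triangle and reverse triangle inequalities, with an extra argument for empty SRGs. The composition rule uses the spherical triangle inequality, a case distinction on the order of two angles, and two reductions from left arcs to right arcs. We replace these steps with Lemma 3.

Several ingredients are borrowed.

- The test operators of Lemma 2 are those of [7, Lemma 1].
- Lemma 3 is the spherical triangle inequality in Cartesian form, and its Cauchy–Schwarz step appears in the appendix of [7].
- For real values of the variable, the identity behind Lemma 1 is implicit in [2, 6, 7]. Describing a planar set by the roots of scalar polynomials is familiar from the numerical range of a matrix polynomial [4].

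Our contribution is thus a new method for Theorem 1 of [7] and shorter arguments for its Theorems 2, 6, and 7. Its Theorems 3–5 were already easy, and we include essentially the original proofs for completeness. Our numbering matches that of [7], with the calculus rules labeled as Facts.

## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space. For $p,q$ in its complexification $\mathcal H+i\mathcal H$, write $p\cdot q$ for the complex *bilinear* extension of the inner product. On $\mathbb C^n$ this is $p^Tq$, and $p\cdot p$ can vanish for $p\ne0$.

On $\overline{\mathbb C}=\mathbb C\cup\{\infty\}$, we set $1/0=\infty$, $1/\infty=0$, and $\overline\infty=1+\infty=\alpha\infty=\infty$ for $\alpha\ne0$. Operations on sets are elementwise.

**Operators and increments.** An operator on $\mathcal H$ is a subset $A\subseteq\mathcal H\times\mathcal H$. Its set of increments is
$$
\Delta A=\{(x-x',u-u')\mid (x,u),(x',u')\in A\}.
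$$
For real $\alpha\ne0$, the operators $\alpha A$, $A\alpha$, $I+A$, and $A^{-1}$ are the images of $A$ under the linear maps sending $(x,u)$ to
$$
(x,\alpha u),\qquad (x/\alpha,u),\qquad (x,x+u),\qquad (u,x), \tag{1}
$$
respectively. Sums and compositions are
$$
\begin{aligned}
A+B&=\{(x,u+v)\mid (x,u)\in A,\ (x,v)\in B\},\\
AB&=\{(x,u)\mid (x,v)\in B,\ (v,u)\in A\text{ for some }v\}.
\end{aligned}
$$
A class is a collection of operators, possibly on different Hilbert spaces. The classes $\mathcal A+\mathcal B$ and $\mathcal A\mathcal B$ are formed from pairs of operators on a common space.

**Chords and arcs.** For $a\in\mathbb C$, the chord, right arc, and left arc joining $a$ to $\bar a$ are
$$
\begin{aligned}
[a,\bar a]&=\{c\mid \operatorname{Re}c=\operatorname{Re}a,\ |c|\le|a|\},\\
\operatorname{Arc}^+(a)&=\{c\mid |c|=|a|,\ \operatorname{Re}c\ge\operatorname{Re}a\},\\
\operatorname{Arc}^-(a)&=\{c\mid |c|=|a|,\ \operatorname{Re}c\le\operatorname{Re}a\}.
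\end{aligned}
$$
These are the sets that [7] defines parametrically.

## 3 Scaled relative graphs

### 3.1 SRG of operators

For $x,u\in\mathcal H$ with $x\ne0$, let
$$
Z(x,u)=\left\{\frac{\|u\|}{\|x\|}\,e^{\pm i\angle(u,x)}\right\},
$$
where $\angle(u,x)\in[0,\pi]$ is the angle between the vectors and $Z(x,0)=\{0\}$. Let $Z(0,u)=\{\infty\}$ for $u\ne0$, and let $Z(0,0)=\emptyset$. The SRGs of an operator and of a class are
$$
\mathcal G(A)=\bigcup_{(x,u)\in\Delta A}Z(x,u),\qquad
\mathcal G(\mathcal A)=\bigcup_{A\in\mathcal A}\mathcal G(A).
$$
Both are invariant under conjugation.

**Lemma 1.** *Let $x,u\in\mathcal H$ with $x\neq0$, and let $z\in\mathbb C$. The following are equivalent:*

*(i) $z\in Z(x,u)$;*

*(ii) $|z|=\|u\|/\|x\|$ and $\operatorname{Re}z=\langle x,u\rangle/\|x\|^2$;*

*(iii) $(u-zx)\cdot(u-zx)=0$.*

*Proof.* The elements of $Z(x,u)$ satisfy (ii), and modulus and real part determine a complex number up to conjugation. So (i) and (ii) are equivalent. Writing $Z(x,u)=\{z_0,\bar z_0\}$ and applying (ii) to $z_0$, we get
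$$
(u-zx)\cdot(u-zx)=\|x\|^2z^2-2\langle x,u\rangle z+\|u\|^2=\|x\|^2(z-z_0)(z-\bar z_0).
$$
So (i) and (iii) are equivalent. ∎

### 3.2 SRG and eigenvalues

Write $\Lambda(A)$ for the set of complex eigenvalues of a matrix $A$.

**Theorem 1** (Theorem 1 of [7])**.** *Every $A\in\mathbb R^{n\times n}$ with $n\ne2$ satisfies $\Lambda(A)\subseteq\mathcal G(A)$.*

*Proof.* Let $\lambda\in\Lambda(A)$. By Lemma 1, it suffices to find a nonzero $x\in\mathbb R^n$ with
$$
(Ax-\lambda x)\cdot(Ax-\lambda x)=0. \tag{2}
$$
If $\lambda$ is real, take a real eigenvector.

Otherwise $n\ge3$. Choose a nonzero $w\in\mathbb C^n$ with $A\bar w=\lambda\bar w$, so that $Aw=\bar\lambda w$. For $e\in\mathbb R^n$ and $\zeta\in\mathbb C$, consider the real vector
$$
x=e+\zeta w+\bar\zeta\bar w .
$$
Since $A-\lambda I$ annihilates $\bar w$, the term containing $\bar\zeta$ drops out:
$$
Ax-\lambda x=p+\zeta q,\qquad p=Ae-\lambda e,\qquad q=(\bar\lambda-\lambda)w\ne0 .
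$$
Thus (2) reads
$$
(q\cdot q)\,\zeta^2+2(p\cdot q)\,\zeta+p\cdot p=0. \tag{3}
$$

If $q\cdot q\ne0$, take $e$ outside $V=\operatorname{span}_{\mathbb R}\{\operatorname{Re}w,\operatorname{Im}w\}$, which is possible as $n\geq3$. Let $\zeta$ be a root of (3). Then $x\ne0$ because $x\in e+V$.

If $q\cdot q=0$, take $e=0$ and $\zeta=1$. Then (3) holds, and $x\ne0$ because $Ax-\lambda x=q\ne0$. ∎

As an example, take the matrix whose SRG is drawn in [7]:
$$
A=\begin{bmatrix}1/2&2&0\\-1/2&1/2&0\\0&0&2\end{bmatrix},\qquad
\lambda=\tfrac12+i,\qquad w=(2,-i,0),\qquad e=(0,0,1).
$$
Equation (3) is $12\zeta^2=(\tfrac32-i)^2$, and one root gives $x=(3,-1,\sqrt3)$ after rescaling. Indeed $\|x\|^2=13$, $\langle Ax,x\rangle=13\cdot\frac12$, and $\|Ax\|^2=13\cdot\frac54$.

The proof also explains the exception $n=2$. For nonreal $\lambda$, every nonzero real vector is then $\zeta w+\bar\zeta\bar w$ with $\zeta\ne0$, and (3) reduces to $(q\cdot q)\zeta^2=0$. So $\lambda\in\mathcal G(A)$ exactly when $w\cdot w=0$.

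### 3.3 SRG-full classes

A class $\mathcal A$ is *SRG-full* if it contains every operator $A$ with $\mathcal G(A)\subseteq\mathcal G(\mathcal A)$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $A_z$ be multiplication by $z\in\mathbb C$, and let $A_\infty=\{0\}\times\mathbb R^2$.

**Lemma 2.** *For $z\in\overline{\mathbb C}$, we have $\mathcal G(A_z)=\{z,\bar z\}$. Hence an SRG-full class $\mathcal A$ contains $A_z$ for every $z\in\mathcal G(\mathcal A)$.*

*Proof.* For finite $z$, the increments are $(x,zx)$, with $\|zx\|=|z|\|x\|$ and $\langle x,zx\rangle=(\operatorname{Re}z)\|x\|^2$. Apply Lemma 1. For $z=\infty$, the increments are the pairs $(0,u)$. The last claim holds because $\mathcal G(\mathcal A)$ is invariant under conjugation. ∎

**Fact 2** (Theorem 2 of [7])**.** *Let $h\colon\mathbb R^3\to\mathbb R$ satisfy $h(t\xi)=th(\xi)$ for all $t\ge0$ and $\xi\in\mathbb R^3$. Then the class $\mathcal A$ of all operators $A$ with*
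$$
h(\|u\|^2,\|x\|^2,\langle x,u\rangle)\le0\qquad\text{for all }(x,u)\in\Delta A
$$
*is SRG-full.*

*Proof.* Let $S$ consist of the $z\in\mathbb C$ with $h(|z|^2,1,\operatorname{Re}z)\le0$, together with $\infty$ if $h(1,0,0)\le0$. A pair $(x,u)$ satisfies the inequality exactly when $Z(x,u)\subseteq S$. To see this, divide by $\|x\|^2$ if $x\ne0$, divide by $\|u\|^2$ if $x=0\ne u$, and use $h(0)=0$ otherwise.

Thus $A\in\mathcal A$ exactly when $\mathcal G(A)\subseteq S$. In particular $\mathcal G(\mathcal A)\subseteq S$, and the claim follows. ∎

## 4 Operator and SRG transformations

### 4.1 SRG intersection

**Fact 3** (Theorem 3 of [7])**.** *For SRG-full classes $\mathcal A$ and $\mathcal B$, we have $\mathcal G(\mathcal A\cap\mathcal B)=\mathcal G(\mathcal A)\cap\mathcal G(\mathcal B)$, and $\mathcal A\cap\mathcal B$ is SRG-full.*

*Proof.* The inclusion $\subseteq$ is immediate. If $z$ lies in both SRGs, then $A_z$ lies in both classes by Lemma 2, which gives $\supseteq$. An operator whose SRG lies in this intersection belongs to both classes by their SRG-fullness. ∎

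### 4.2 SRG scaling, translation, and inversion

**Facts 4 and 5** (Theorems 4 and 5 of [7])**.** *For any class $\mathcal A$ and real $\alpha\ne0$,*
$$
\mathcal G(\alpha\mathcal A)=\mathcal G(\mathcal A\alpha)=\alpha\mathcal G(\mathcal A),\qquad
\mathcal G(I+\mathcal A)=1+\mathcal G(\mathcal A),\qquad
\mathcal G(\mathcal A^{-1})=\mathcal G(\mathcal A)^{-1}.
$$
*Each of the four operations preserves SRG-fullness.*

*Proof.* The maps (1) are linear, so they act on increments by the same formulas. The identities therefore follow from
$$
Z(x,\alpha u)=Z(x/\alpha,u)=\alpha Z(x,u),\quad Z(x,x+u)=1+Z(x,u),\quad Z(u,x)=Z(x,u)^{-1}. \tag{4}
$$
If $x=0$ or $u=0$, these hold by definition. Otherwise they follow from Lemma 1(iii), because
$$
\alpha u-(\alpha z)x,\qquad u-(\alpha z)(x/\alpha),\qquad (x+u)-(1+z)x,\qquad x-z^{-1}u
$$
each equal $u-zx$ times a nonzero scalar. In the last expression we may assume $z\ne0$, since $0$ lies in neither $Z(x,u)$ nor $Z(u,x)$.

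Each operation is thus a bijection $T$ of operators with $\mathcal G(TA)=\tau(\mathcal G(A))$ for a bijection $\tau$ of $\overline{\mathbb C}$. If $\mathcal G(B)\subseteq\mathcal G(T\mathcal A)$, then $\mathcal G(T^{-1}B)\subseteq\mathcal G(\mathcal A)$. For SRG-full $\mathcal A$, this gives $B\in T\mathcal A$. ∎

### 4.3 Sum of operators

A sum or a composition involves three increment vectors. The following inequality is all we need to know about them.

**Lemma 3.** *Let $x\ne0$, $z\in Z(x,u)$, and $b\in Z(x,v)$, with $\operatorname{Im}z\operatorname{Im}b\ge0$. Then*
$$
\operatorname{Re}(zb)\le\frac{\langle u,v\rangle}{\|x\|^2}\le\operatorname{Re}(z\bar b).
$$

*Proof.* Dividing all three vectors by $\|x\|$, assume $\|x\|=1$. By Lemma 1(ii), the components of $u$ and $v$ along $x$ are $(\operatorname{Re}z)x$ and $(\operatorname{Re}b)x$. Their components orthogonal to $x$ therefore have norms $|\operatorname{Im}z|$ and $|\operatorname{Im}b|$. Cauchy–Schwarz for the latter gives
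$$
|\langle u,v\rangle-\operatorname{Re}z\operatorname{Re}b|\le\operatorname{Im}z\operatorname{Im}b,
$$
which is the claim. ∎

A class $\mathcal A$ has the *chord property* if $[a,\bar a]\subseteq\mathcal G(\mathcal A)$ for every finite $a\in\mathcal G(\mathcal A)$.

**Fact 6** (Theorem 6 of [7])**.** *Let $\mathcal A$ and $\mathcal B$ be SRG-full classes whose SRGs omit $\infty$. Then*
$$
\mathcal G(\mathcal A+\mathcal B)\supseteq\mathcal G(\mathcal A)+\mathcal G(\mathcal B),
$$
*with equality if either class has the chord property.*

The SRGs are allowed to be empty, and this case needs no separate treatment.

*Proof.* The inclusion follows from Lemma 2 and $A_a+A_b=A_{a+b}$.

For the converse, assume by symmetry that $\mathcal A$ has the chord property. Let $z\in\mathcal G(A+B)$ with $A\in\mathcal A$ and $B\in\mathcal B$. Then $z\in Z(x,u)$ for some $x,u,v$ with $(x,u-v)\in\Delta A$ and $(x,v)\in\Delta B$. Since the SRGs omit $\infty$, $x=0$ would force $u=v=0$ and $Z(x,u)=\emptyset$. So $x\ne0$.

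Choose $a\in Z(x,u-v)$, and choose $b\in Z(x,v)$ with $\operatorname{Im}z\operatorname{Im}b\ge0$. By Lemmas 1 and 3,
$$
\operatorname{Re}(z-b)=\operatorname{Re}a,\qquad
|z-b|^2=|z|^2-2\operatorname{Re}(z\bar b)+|b|^2\le\frac{\|u-v\|^2}{\|x\|^2}=|a|^2 .
$$
Hence $z-b\in[a,\bar a]\subseteq\mathcal G(\mathcal A)$, while $b\in\mathcal G(\mathcal B)$. ∎

### 4.4 Composition of operators

A class $\mathcal A$ has the *right-arc property* if $\operatorname{Arc}^+(a)\subseteq\mathcal G(\mathcal A)$ for every finite $a\in\mathcal G(\mathcal A)$. The *left-arc property* is defined likewise with $\operatorname{Arc}^-$.

**Fact 7** (Theorem 7 of [7])**.** *Let $\mathcal A$ and $\mathcal B$ be SRG-full classes whose SRGs are nonempty and omit $\infty$. Then $\mathcal G(\mathcal A\mathcal B)\supseteq\mathcal G(\mathcal A)\mathcal G(\mathcal B)$. If either class has either arc property, then*
$$
\mathcal G(\mathcal A\mathcal B)=\mathcal G(\mathcal B\mathcal A)=\mathcal G(\mathcal A)\mathcal G(\mathcal B).
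$$

The hypothesis can be met in four ways, and the proof exhibits a factorization for each.

*Proof.* The inclusion follows from Lemma 2 and $A_aA_b=A_{ab}$.

For the converse, let $z\in\mathcal G(AB)$ with $A\in\mathcal A$ and $B\in\mathcal B$. Then $z\in Z(x,u)$ for some $x,v,u$ with $(x,v)\in\Delta B$ and $(v,u)\in\Delta A$. Since the SRGs omit $\infty$, $x=0$ implies $v=0$, and $v=0$ implies $u=0$. As $Z(0,0)=\emptyset$, we have $x\ne0$.

If $u=0$, then $z=0$. In this case $0\in\mathcal G(\mathcal B)$ if $v=0$, and $0\in\mathcal G(\mathcal A)$ if $v\ne0$. Both SRGs are nonempty, so $z\in\mathcal G(\mathcal A)\mathcal G(\mathcal B)$.

Otherwise $x,v,u$ are all nonzero. Choose $a\in Z(v,u)$ and $b\in Z(x,v)$ so that $a,b,z$ lie together in the closed upper or the closed lower half-plane. Then $|z|=|a||b|\neq0$. Dividing the inequality of Lemma 3 by $|b|^2=\|v\|^2/\|x\|^2$ gives
$$
\operatorname{Re}(z/\bar b)\le\operatorname{Re}a\le\operatorname{Re}(z/b).
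$$
By (4), Lemma 3 also applies to $1/z\in Z(u,x)$ and $1/a\in Z(u,v)$. Multiplying the resulting inequality by $|z|^2=\|u\|^2/\|x\|^2$ gives
$$
\operatorname{Re}(z/\bar a)\le\operatorname{Re}b\le\operatorname{Re}(z/a).
$$
Therefore
$$
z/b\in\operatorname{Arc}^+(a),\qquad z/\bar b\in\operatorname{Arc}^-(a),\qquad
z/a\in\operatorname{Arc}^+(b),\qquad z/\bar a\in\operatorname{Arc}^-(b).
$$
Since $a,\bar a\in\mathcal G(\mathcal A)$ and $b,\bar b\in\mathcal G(\mathcal B)$, any one of the four arc hypotheses yields $z\in\mathcal G(\mathcal A)\mathcal G(\mathcal B)$.

The hypotheses are symmetric in the two classes, so $\mathcal G(\mathcal B\mathcal A)$ equals the same product. ∎

## 5 Conclusion

We described the points of an SRG as the roots of $(u-zx)\cdot(u-zx)$. With this description, the eigenvalue theorem follows from the quadratic formula, and the condition $n\ge3$ serves only to supply a vector outside a plane. The calculus needs one further estimate, an instance of Cauchy–Schwarz.

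The proof of Theorem 1 computes an input that realizes a prescribed eigenvalue. It would be interesting to find equally direct constructions for the other points of the SRG of a matrix.

## Appendix A: Further discussion

The remaining theorems of [7] apply the calculus to Douglas–Rachford splitting and to circle numbers, and we do not reprove them. One of them needs a restriction on its parameters.

Let $A$ and $B$ be monotone, with $A^{-1}$ being $\gamma$-Lipschitz, $B$ being $L$-Lipschitz, and $\gamma L<1$. Write $J_{\alpha A}=(I+\alpha A)^{-1}$. Theorem 9 of the arXiv text of [7] asserts, for all $\alpha>0$ and $\theta\in(0,1)$, that $(1-\theta)I+\theta(2J_{\alpha A}-I)(2J_{\alpha B}-I)$ is $R$-Lipschitz with
$$
R^2=1-\frac{4\theta(1-\theta)(1-\gamma L)^2}{(1+\gamma^2/\alpha^2)(1+\alpha^2L^2)} .
$$
Take $A=2I$, $B=0$, $\alpha=1$, $\gamma=1/2$, $L=1/100$, and $\theta=1/10$. The operator is $\frac{13}{15}I$, and $(13/15)^2>0.75$, whereas $R^2<0.72$. This example has $\alpha/\gamma>1$, so it lies outside the case worked out in detail in [7]. It has no bearing on Theorems 1–7.
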